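# Optimal Ambiguity Sets for Robust Optimization: An Isoperimetric Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust optimization over an $f$-divergence ball gives an upper confidence bound for the optimal value of a stochastic program. The bound has exact asymptotic coverage when the minimizer is unique, but it can undercover when decisions tie. We ask whether an ambiguity set of another shape can do better. Among all nonrandom sets of sample weights that are calibrated for means and in which no single observation dominates, we show that the divergence ball has the highest limiting coverage in every nondegenerate convex problem, at ties and near ties alike. If the set contains the empirical distribution, matching the ball at a two-way tie forces variance regularization. We also find the exact price of valid coverage in dimension $d$. The proofs rest on a noise stability inequality that allows negative correlations, and on an asymptotic expansion for ambiguity sets of arbitrary shape.

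## 1 Introduction

We consider upper confidence bounds for the value of the convex stochastic program

$$v=\min_{x\in\mathcal X}\ \mathbb E[\ell(x;\xi)] \tag{1}$$

based on an i.i.d. sample $\xi_1,\dots,\xi_n$. An *ambiguity set* is a nonempty closed convex subset $\mathcal U_n$ of the probability simplex $\Delta_n$, chosen without reference to the data or the loss. It defines the bound

$$u_n(\mathcal U_n)=\min_{x\in\mathcal X}R_n\big(\ell(x;\xi_1),\dots,\ell(x;\xi_n)\big),\qquad R_n(y)=\max_{p\in\mathcal U_n}p^\top y. \tag{2}$$

Every coherent risk measure of $n$ losses has the form $R_n$. The *coverage* of $\mathcal U_n$ is $\mathbb P(v\le u_n(\mathcal U_n))$.

Duchi, Glynn and Namkoong [8] analyze the divergence balls

$$\mathcal B_n(\rho)=\Big\{p\in\Delta_n:\ \sum_{i=1}^n f(np_i)\le\rho\Big\},$$

where $f$ is closed, convex and $C^3$ near $1$, with $f(1)=f'(1)=0$ and $f''(1)=2$. Fix $\alpha\in(0,1/2)$ and let $z=\Phi^{-1}(1-\alpha)$. They prove that the coverage of $\mathcal B_n(z^2)$ tends to $1-\alpha$ when (1) has a unique minimizer. They also compute the limit when there are several minimizers. It is generally smaller, and it is the same for every $f$.

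Is this loss of coverage caused by the shape of the ball? Many other shapes are also calibrated. One might hope that some of them, perhaps at the cost of longer intervals, are less sensitive to ties. We show that there is no such trade-off. Our contributions are as follows.

1. **Optimality.** No calibrated ambiguity set without dominant weights has higher limiting coverage than the ball (Theorem 1). The comparison holds problem by problem and needs only two moments. The condition on the weights cannot be dropped (Proposition 3).
2. **A converse to the variance expansion.** Among such sets containing the uniform weights, only those that regularize by the standard deviation match the ball when two assets tie (Theorem 2).
3. **The price of ties.** Among all ambiguity sets valid for every convex problem in dimension $d$, a ball of explicit radius gives the least conservative bound for a normal mean (Theorem 4).
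4. **General tools.** Parallel half-spaces maximize the probability that one direction separates several Gaussian vectors from sets of given measure, whatever the correlations (Theorem 5). An expansion for general ambiguity sets (Theorem 6) transfers this inequality to non-Gaussian data.

### Background and prior work

Existing remedies for ties keep the ball and change its radius. Lam and Zhou [18] use a $\chi^2_{d+1}$ quantile, and Lam [17] calibrates against the excursions of a $\chi^2$ process. Namkoong [22] estimates the tie and bootstraps the radius, following Fang and Santos [10]. Those works do not compare shapes. Known optimality results for empirical likelihood and robust optimization concern error exponents [2, 14, 26] or the size of the set [11]. We know of no earlier comparison of coverage at ties across ambiguity sets.

Theorem 5 belongs to the theory of Gaussian noise stability. Borell's inequality [3] was extended to several sets by Isaksson and Mossel [12] and Neeman [23]. These results require nonnegative correlations, and for two negatively correlated vectors the inequality reverses [20]. We take our test function and its second-order identity from [20, 23], and use the martingale of Eldan [9]. The new step is to show, through the Ehrhard–Borell inequality [4], that after convexification the negatively correlated pairs contribute nothing.

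When all the sets are one convex cone, Theorem 5 is a Gaussian counterpart of the quermassintegral inequalities on the sphere [6, 19]; see [13] for related extremal properties of circular cones. We do not claim that special case as new. Non-Gaussian losses and near ties both force the set to vary with the decision, which those results do not allow.

Theorem 6 is related to the sparsification of Gaussian suprema by De, Nadimpalli, O'Donnell and Servedio [7] and Nadimpalli [21]. It is only qualitative, but it applies to finite-variance data and preserves joint convexity over a family of laws.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\gamma$ for standard Gaussian measure, and $g$ for a standard Gaussian vector. A function is *sublinear* if it is convex and positively homogeneous. A *noise variable* $Y$ has mean zero and finite positive variance. We write $\mathbf Y\in\mathbb R^n$ for an i.i.d. sample from it and $\bar Y$ for the sample mean. We often use the following consequence of the Neyman–Pearson lemma:

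$$|\Phi^{-1}(\gamma(A+y))-\Phi^{-1}(\gamma(A))|\le|y|. \tag{3}$$

### Outline

Section 2 describes the competing ambiguity sets. Section 3 gives the results for stochastic optimization, and Section 4 the general results behind them. Proofs are in the appendices.

## 2 Calibrated Ambiguity Sets

A set with exact coverage at unique minimizers must in particular have exact coverage when $\mathcal X$ is a single point. This is our first assumption.

**Assumption A (Calibration).** For every noise variable $Y$, we have $\mathbb P(R_n(\mathbf Y)\ge0)\to1-\alpha$.

The second is the usual negligibility condition for weighted sums.

**Assumption B (No dominant weight).** As $n\to\infty$, $\max_{p\in\mathcal U_n}\|p\|_\infty/|p|\to0$.

We assume neither symmetry in the observations nor a rate of convergence for $u_n$.

**Example 1 (Divergence balls).** By [8, Section 2.2], the set $\mathcal B_n(z^2)$ satisfies the *variance expansion*

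$$R_n(\mathbf Y)=\bar Y+z\sqrt{\operatorname{Var}(Y)/n}+o_P(n^{-1/2}), \tag{4}$$

so it is calibrated. Assumption B holds because $f(np_i)\le z^2$ bounds $np_i$, while $|p|\ge n^{-1/2}$.

**Example 2 (Block weights).** Split the sample into $m$ nearly equal blocks and fix a closed convex $W\subset\Delta_m$. Let $R_n$ be the largest $W$-weighted average of the block means. Assumption B holds, and the coverage for a mean tends to $\mathbb P(\max_{w\in W}w^\top g\ge0)$ whatever the law.

As $W$ grows from the barycenter to $\Delta_m$, this limit increases from $1/2$ to $1-2^{-m}$. There are therefore infinitely many calibrated shapes. Unlike the ball, they remain calibrated for stationary sequences satisfying a functional central limit theorem. The choice $W=\Delta_m$ gives group-robust optimization, with the same calibration as the convex hull method of [16].

## 3 Coverage for Stochastic Optimization

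Let $S$ be the solution set of (1), and let $\sigma^2(x)=\operatorname{Var}\ell(x;\xi)$. Let $G$ be the centered Gaussian process with the covariance of $\ell(\cdot;\xi)$. We work under the regularity conditions of [8], together with convexity and nondegeneracy.

**Assumption C.** The set $\mathcal X\subset\mathbb R^d$ is compact and convex. The function $\ell(\cdot;\xi)$ is convex and $M(\xi)$-Lipschitz, with $\mathbb E M^2<\infty$ and $\mathbb E\ell(x_0;\xi)^2<\infty$ for some $x_0$. Finally, $\sigma>0$ on $S$.

### 3.1 Optimality of divergence balls

To treat near ties together with exact ones, we perturb the loss at the scale of the sampling error.

**Theorem 1.** *Let Assumptions A, B and C hold, and let $b:\mathcal X\to\mathbb R$ be continuous and convex. Let $v_n$ and $u_n$ be the optimal value and the bound (2) for the loss $\ell+b/\sqrt n$. Then*

$$\limsup_{n\to\infty}\mathbb P\big(v_n\le u_n(\mathcal U_n)\big)\ \le\ \mathbb P\Big(\min_{S}\{G+z\sigma+b\}\ge\min_S b\Big)\ =\ \lim_{n\to\infty}\mathbb P\big(v_n\le u_n(\mathcal B_n(z^2))\big).$$

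See Appendix C.1 for the proof. For $b=0$, the equality is the coverage formula of [8, Section 3.1]. The theorem shows that this formula is an upper bound for every calibrated shape. The conclusion of [8] asks for procedures that adapt to the solution set. By Theorem 1, no choice of shape provides one.

### 3.2 Necessity of the variance expansion

The simplest tie is between two independent assets with the same law:

$$\ell(x;\xi)=(1-x)Y+xY',\qquad x\in[0,1], \tag{5}$$

where $Y'$ is an independent copy of the noise variable $Y$. Here the limit in Theorem 1, with $b=0$, is $1-\alpha-\frac14e^{-z^2/2}$.

**Theorem 2.** *Let Assumptions A and B hold, and suppose $\mathcal U_n$ contains the uniform weights. If the coverage in problem (5) converges to $1-\alpha-\frac14e^{-z^2/2}$, then the expansion (4) holds for $Y$. Conversely, if (4) holds for every noise variable, the coverage converges to this value in every problem (5).*

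The proof is in Appendix C.2. In particular, every calibrated set of Example 2 that contains the uniform weights is strictly worse than the ball in problem (5).

### 3.3 The role of the assumptions

Convexity is essential. Suppose $\mathcal X$ consists of two points whose losses are centered, jointly Gaussian and negatively correlated. The reversed Borell inequality [20] then shows that the ball has the *lowest* limiting coverage among calibrated sets.

Assumption B is also needed, even in the sense that a small limit does not suffice. For our next result, the *flat problem* is

$$\ell(x;\xi)=\xi^0+x^\top\xi',\qquad |x|\le L, \tag{6}$$

where $\xi=(\xi^0,\xi')\in\mathbb R^{1+d}$ has mean zero.

**Proposition 3.** *For every $\epsilon>0$, there are ambiguity sets satisfying Assumption A and $\limsup_n\max_{p\in\mathcal U_n}\|p\|_\infty/|p|\le\epsilon$ whose coverage in some flat problem is asymptotically higher than that of $\mathcal B_n(z^2)$.*

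The construction, in Appendix C.3, uses one observation to randomize the bound.

### 3.4 The price of valid coverage

We now drop Assumptions A and B, and ask instead for coverage at least $1-\alpha$ in all convex problems of dimension $d$. Define

$$\pi_d(\rho)=\tfrac12\mathbb P(\chi^2_d\le\rho)+\tfrac12\mathbb P(\chi^2_{d+1}\le\rho),$$

and let $\rho_d$ solve $\pi_d(\rho_d)=1-\alpha$.

**Theorem 4.** *Let $d\ge1$.*

*(a) Under Assumption C, the limiting coverage of $\mathcal B_n(\rho)$ is at least $\pi_d(\rho)$.*

*(b) For any $n$ and any ambiguity set, define $\zeta_n\ge0$ by $\mathbb P(R_n(g)\ge0)=\Phi(\zeta_n)$. The infimum over $L$ of the coverage in problem (6), with $\xi$ standard Gaussian, is at most $\pi_d(\zeta_n^2)$.*

*(c) Suppose the coverage of $\mathcal U_n$ has limit inferior at least $1-\alpha$ in every $d$-dimensional problem satisfying Assumption C. Then for all $c\ge0$,*

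$$\limsup_{n\to\infty}\mathbb P\big(\sqrt n\,R_n(g)\le c\big)\le\Phi\big(c-\sqrt{\rho_d}\big).$$

*The ball $\mathcal B_n(\rho_d)$ meets the hypothesis and attains equality.*

See Appendix C.4. The mixture in (a) is familiar from order-restricted testing [15]; the content of the theorem is in (b) and (c). At $\alpha=0.05$ and $d=1$, no set that is exact for a normal mean has worst-case limiting coverage above $0.821$. Validity requires raising the radius from $z^2=2.71$ to $\rho_1=5.14$.

For illustration, take five blocks and $W=\Delta_5$ in Example 2, so that $\alpha=1/32$. By Wendel's formula [27], the coverage in the Gaussian flat problem tends to $\mathbb P(\mathrm{Bin}(5,\frac12)>d)$ as $L\to\infty$. The table compares this with $\pi_d(z^2)$.

| $d$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Divergence ball | 0.97 | 0.88 | 0.75 | 0.60 | 0.44 |
| Five blocks | 0.97 | 0.81 | 0.50 | 0.19 | 0.03 |

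## 4 General Results

By the minimax theorem, coverage means that a single weight vector works for all decisions at once. We bound the probability of such events, first for Gaussian vectors and then for general samples.

### 4.1 Simultaneous separation in Gaussian space

**Theorem 5.** *Let $\Sigma$ be any $r\times r$ correlation matrix and $(G_1,\dots,G_r)\sim N(0,\Sigma)$. Let $X_1,\dots,X_r\in\mathbb R^m$ be centered and jointly Gaussian with $\operatorname{Cov}(X_i,X_j)=\Sigma_{ij}I_m$. If $A_j\subset\mathbb R^m$ are Borel sets with $\gamma(A_j)\ge\Phi(-z_j)$, where $z_j\in\mathbb R$, then*

$$\mathbb P\Big(\exists\,w:\ \langle w,X_j\rangle>\sup_{a\in A_j}\langle w,a\rangle\ \text{ for all }j\Big)\le\mathbb P(G_j\le z_j\text{ for all }j). \tag{7}$$

*Equality holds for the half-spaces $A_j=\{y:y_1>z_j\}$.*

We prove the theorem in Appendix A. When all $\Sigma_{ij}\ge0$, it follows from [23], which bounds the probability of the larger event $\{X_j\notin A_j\text{ for all }j\}$. Requiring a common separating direction removes the sign restriction.

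### 4.2 An expansion for general ambiguity sets

We can now weaken calibration to a lower bound on the error probability.

**Assumption D.** There is $\alpha_0>0$ such that $\liminf_n\mathbb P(R_n(\mathbf Y)<0)\ge\alpha_0$ for every noise variable $Y$.

The function $h_n(y)=\max_{p\in\mathcal U_n}p^\top y/|p|$ is sublinear and $1$-Lipschitz, and it has the same sign as $R_n$. For a vector $Y=(Y^1,\dots,Y^r)$, we let $\mathbf Y$ be the $n\times r$ sample matrix, with columns $\mathbf Y^j$. We write $\mathbf e$ for the first coordinate vector of $\mathbb R^m$.

**Theorem 6.** *Let Assumptions B and D hold. Let $Y^1,\dots,Y^r$ be jointly distributed noise variables, $\eta>0$ and $\bar\mu<\infty$. Every subsequence of sample sizes has a further subsequence along which there exist*

- *a fixed $m$ and matrices $Q_n\in\mathbb R^{n\times m}$ with orthonormal columns, first column $\mathbf 1/\sqrt n$, and entries tending uniformly to zero, and*
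- *a sublinear function $F:\mathbb R^r\times\mathbb R^m\to\mathbb R$, $1$-Lipschitz in its second argument,*

*such that*

$$\limsup_n\mathbb P\Big(\sup_{\|\lambda\|_1\le1,\ |\mu|\le\bar\mu}\Big|h_n\Big(\mathbf Y\lambda+\frac{\mu\mathbf 1}{\sqrt n}\Big)-F\big(\lambda,Q_n^\top\mathbf Y\lambda+\mu\mathbf e\big)\Big|>\eta\Big)\le\eta. \tag{8}$$

*Moreover, there is $\nu\in\mathbb R^m$ with $|\nu|\le C_0$, where $C_0$ depends only on $\alpha_0$, such that*

$$F(\lambda,y-s\nu)\le F(\lambda,y)-s\quad\text{for all }\lambda,\ y\text{ and }s\ge0. \tag{9}$$

For the ball, (4) corresponds to $m=1$ and $F(\lambda,y)=y+z\,\mathrm{sd}(\lambda^\top Y)$. In general, the Lindeberg theorem shows that the columns of $Q_n^\top\mathbf Y$ converge in law to Gaussian vectors with $\operatorname{Cov}(X_i,X_j)=\operatorname{Cov}(Y^i,Y^j)I_m$. The two theorems then combine as follows.

**Theorem 7.** *Let Assumptions B and D hold. Let $Y^1,\dots,Y^r$ be noise variables of variance one, and let $(G_j)$ be centered Gaussian with the same covariance. Suppose $\limsup_n\mathbb P(R_n(\mathbf Y^j)\ge0)\le\Phi(z_j)$, and let $\mu_j\ge0$. Then*

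$$\limsup_n\mathbb P\Big(\exists\,p\in\mathcal U_n:\ p^\top\mathbf Y^j+\frac{\mu_j}{\sqrt n}\ge0\text{ for all }j\Big)\le\mathbb P(G_j\le z_j+\mu_j\text{ for all }j).$$

Both proofs are in Appendix B.

## 5 Conclusion

Divergence balls are extremal among calibrated ambiguity sets: their coverage at ties is the best available, and variance regularization characterizes the sets that share it. Any adaptation to the solution set must come from letting the set depend on the data or the loss.

Our results concern upper bounds and independent observations. The lower endpoint is a nonconvex problem, to which Theorem 5 does not apply. For dependent sequences, where the ball is no longer calibrated, an analogue of Theorem 6 would be needed to identify the best shape.

## A Proof of Theorem 5

We use the Ehrhard–Borell inequality [4]. If $D,D'$ are nonempty open convex sets, and $s,s'>0$ satisfy $s+s'\ge1$ and $|s-s'|\le1$, then

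$$\Phi^{-1}(\gamma(sD+s'D'))\ge s\,\Phi^{-1}(\gamma(D))+s'\,\Phi^{-1}(\gamma(D')). \tag{10}$$

Replacing $A_j$ by the interior of its convex hull, we may assume it is open and convex. Choose unit vectors $x_j\in\mathbb R^k$ with Gram matrix $\Sigma$. Let $\Gamma_t$ be an $m\times k$ matrix of independent Brownian motions, and set $X_j=\Gamma_1x_j$ and $G_j=\langle g,x_j\rangle$. The event $\mathcal E$ on the left of (7) says that the origin is at positive distance from the convex hull of $\bigcup_j(A_j-X_j)$.

### A.1 A sublinear function

Let $K$ be the convex cone generated by the $x_j$. For $x\in K$, put

$$C(x)=\bigcup\Big\{\sum_j\lambda_jA_j:\ \lambda\ge0,\ \lambda\ne0,\ \sum_j\lambda_jx_j=x\Big\}.$$

These sets are open, and they satisfy $C(sx)=sC(x)$ for $s>0$ and $C(x)+C(x')\subset C(x+x')$. In particular they are convex.

If $\Gamma_1x\in C(x)$ for some $x$, then $\mathcal E$ fails. We may therefore assume $0\notin C(0)$ and $C(x)\ne\mathbb R^m$ for all $x$, since otherwise $\mathcal E$ is empty. For $t<1$, a matrix $B$ and $x\in K\setminus\{0\}$, define

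$$D(x)=\frac{C(x)-Bx}{|x|\sqrt{1-t}},\qquad a_{t,B}(x)=-|x|\,\Phi^{-1}(\gamma(D(x))),$$

and set $a_{t,B}(0)=0$. This function is finite, positively homogeneous in $x$, and smooth in $(t,B)$. Since $A_j\subset C(x_j)$, we have $a_{0,0}(x_j)\le z_j$.

**Lemma 8.** *The function $a_{t,B}$ is subadditive on $K$.*

*Proof.* Let $x,x'\ne0$. If $x+x'\ne0$, put $s=|x|/|x+x'|$ and $s'=|x'|/|x+x'|$. Then $D(x+x')\supset sD(x)+s'D(x')$. The triangle inequality gives exactly the conditions on $s,s'$ in (10), which yields the claim.

If $x'=-x$, then $0\notin C(0)$ implies that $D(x)$ and $-D(x')$ are disjoint. Their measures sum to at most one, so $a_{t,B}(x)+a_{t,B}(x')\ge0$. ∎

### A.2 A finite set of directions

Fix small $\delta,\epsilon>0$, and fix $t_0<1$ and $R<\infty$. Let $K'$ be the cone generated by $x_j'=x_j+\delta\sum_ix_i$. Its unit vectors form a compact subset of the relative interior of $K$. On this subset, the functions $a_{t,B}$ with $(t,B)\in\mathcal Q=[0,t_0]\times\{\|B\|\le R\}$ are uniformly bounded and equi-Lipschitz [5, Theorem 10.6]. Write $\tilde a(x)=a_{t,B}(x)+\epsilon|x|$.

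Subdivide $K'$ into finitely many narrow polyhedral cones. Let $u_1,\dots,u_N$ be their unit generators together with the directions of the $x_j'$. If the subdivision is fine enough, each $x\in K'$ has a representation $x=\sum_l\lambda_lu_l$, with $\lambda\ge0$, such that

$$\sum_l\lambda_l\tilde a(u_l)\le\tilde a(x)+\tfrac\epsilon4|x|\quad\text{for all }(t,B)\in\mathcal Q.$$

Put $c_{ij}=\langle u_i,u_j\rangle$. If $c_{ij}<0$, then $|u_i+u_j|\le\sqrt2$. Since $\frac54\sqrt2<\frac95$, Lemma 8 gives coefficients $\lambda_l\ge0$ with

$$u_i+u_j=\sum_l\lambda_lu_l,\qquad\sum_l\lambda_l\tilde a(u_l)\le\tilde a(u_i)+\tilde a(u_j)-\epsilon/5\quad\text{on }\mathcal Q. \tag{11}$$

### A.3 An approximate supermartingale

For $\eta\in[0,1)$, let $V_l=\sqrt{1-\eta}\,\langle g,u_l\rangle+\sqrt\eta\,g_l'$, where the $g_l'$ are independent standard normals. Define $J_\eta(y)=\mathbb P(V_l\le y_l\text{ for all }l)$. For $\eta>0$, the function $J=J_\eta$ is smooth and satisfies

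$$\partial_{ii}J+(1-\eta)\sum_{j\ne i}c_{ij}\partial_{ij}J=-y_i\,\partial_iJ. \tag{12}$$

Indeed, the density $q$ of $V$ satisfies $\sum_j\operatorname{Cov}(V_i,V_j)\partial_jq=-y_iq$, and we integrate this over the coordinates other than $i$.

For $i\ne j$, the derivative $\partial_{ij}J$ is the density of $(V_i,V_j)$ times the conditional probability of the remaining constraints. Hence $0\le\partial_{ij}J\le\eta^{-1/2}$.

For obtuse pairs we claim much more. With $y_l=\tilde a(u_l)$, there is $c>0$ such that, uniformly on $\mathcal Q$,

$$\partial_{ij}J(y)\le\eta^{-1/2}e^{-c/\eta}\quad\text{whenever }c_{ij}<0. \tag{13}$$

To see this, take $\lambda$ from (11) and set $Z=V_i+V_j-\sum_l\lambda_lV_l$. Then $\operatorname{Var}Z=O(\eta)$. Given $(V_i,V_j)=(y_i,y_j)$, the remaining constraints force $Z\ge\epsilon/5$.

Let $\varrho$ be the Mahalanobis norm of $(y_i,y_j)$. The density factor is at most $\eta^{-1/2}e^{-\varrho^2/2}$. The conditional mean of $Z$ is at most $\varrho\,\mathrm{sd}(Z)$, and its conditional variance is at most $\operatorname{Var}Z$. If $\varrho\,\mathrm{sd}(Z)\ge\epsilon/10$, the density factor gives (13). Otherwise the conditional Gaussian tail does.

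Now let $a_l(t)=a_{t,\Gamma_t}(u_l)$. The process $\Phi(a_l(t))=\mathbb P(\Gamma_1u_l\notin C(u_l)\mid\Gamma_t)$ is a martingale and a smooth function of $(t,\Gamma_tu_l)$. Therefore

$$da_l=\langle\beta_l,d\Gamma_tu_l\rangle+\tfrac12a_l|\beta_l|^2\,dt.$$

The vectors $\beta_l$ are bounded up to the time $\tau$ at which $t=t_0$ or $\|\Gamma_t\|=R$. By Itô's formula and (12), twice the drift of $J(a(t)+\epsilon\mathbf 1)$ equals

$$-\epsilon\sum_i\partial_iJ\,|\beta_i|^2-\sum_{i<j}c_{ij}\,\partial_{ij}J\,|\beta_i-\beta_j|^2+\eta\sum_{i\ne j}c_{ij}\,\partial_{ij}J\,|\beta_i|^2.$$

The first sum and the terms with $c_{ij}\ge0$ in the second contribute nonpositively. The terms with $c_{ij}<0$ vanish uniformly as $\eta\to0$ by (13). The last sum contributes $O(\sqrt\eta)$. Letting $\eta\to0$, we obtain

$$\mathbb E\,J_0(a(\tau)+\epsilon\mathbf 1)\le J_0(a(0)+\epsilon\mathbf 1).$$

### A.4 Passing to the limit

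Let $\underline a_t$ be the minimum of $a_{t,\Gamma_t}$ over the unit vectors of $K'$. The last inequality and Lemma 8 give

$$\mathbb E\,\gamma\{y\in\mathbb R^k:|y|\le\underline a_\tau\}\le\mathbb P\Big(\langle g,x_j'\rangle\le z_j+\delta\sum_iz_i+\epsilon|x_j'|\text{ for all }j\Big).$$

This no longer involves the subdivision. Letting $R\to\infty$ replaces $\tau$ by $t_0$.

On $\mathcal E$, let $c>0$ be the distance from the origin to the convex hull. A unit vector $u=\sum_j\lambda_jx_j$ has $\sum_j\lambda_j\ge1$, so $\operatorname{dist}(\Gamma_1u,C(u))\ge c$. For $t$ near $1$, the convex set $C(u)$ therefore lies in a half-space at distance $c/2$ from $\Gamma_tu$, for every such $u$. Hence $\underline a_t\ge c/(2\sqrt{1-t})\to\infty$.

By Fatou's lemma, the limit inferior of the left side as $t_0\to1$ is at least $\mathbb P(\mathcal E)$. Letting $\epsilon,\delta\to0$ proves (7). For the stated half-spaces, $\mathcal E$ is the event that the first coordinate of $X_j$ is below $z_j$ for every $j$, so equality holds. ∎

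## B Proofs of the General Expansion and Comparison

Let $T_n=\{p/|p|:p\in\mathcal U_n\}$, so that $h_n(y)=\max_{t\in T_n}\langle t,y\rangle$. In Sections B.1 and B.2, $Y$ is a scalar noise variable with variance $\sigma^2$.

### B.1 Preliminary bounds

**Small perturbations.** For every integer $N\ge1$,

$$\limsup_n\mathbb P\big(h_n(\mathbf Y)>N\sigma\sqrt{2/\alpha_0}\big)\le1-(\alpha_0/2)^{1/N}. \tag{14}$$

To prove this, let $s=N\sigma\sqrt{2/\alpha_0}$ and take independent samples $\mathbf Y^{(1)},\dots,\mathbf Y^{(N)}$. Suppose $h_n(\sum_i\mathbf Y^{(i)})<0$ and $h_n(\mathbf Y^{(j)})>s$. The maximizer $t$ for $\mathbf Y^{(j)}$ then satisfies $\langle t,\sum_{i\ne j}\mathbf Y^{(i)}\rangle<-s$. By independence and Chebyshev's inequality, this has probability at most $N\sigma^2/s^2$. Assumption D, applied to the sum, gives

$$\alpha_0\le\liminf_n\mathbb P(h_n(\mathbf Y)\le s)^N+\alpha_0/2,$$

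which is (14).

**Moments.** The Gaussian Poincaré inequality gives $\operatorname{Var}h_n(g)\le1$. Since $\mathbb P(h_n(g)<0)\ge\alpha_0/2$ for large $n$, we get $0\le\mathbb Eh_n(g)\le\sqrt{2/\alpha_0}$. If $Y$ is bounded, the same argument with the convex Poincaré inequality [1, Chapter 3] gives $\mathbb Eh_n(\mathbf Y)^2=O(1)$.

**The matrices $Q_n$.** By Sudakov's minoration [25, Chapter 3], an $\epsilon$-separated subset of $T_n$ has at most $N_\epsilon$ points for large $n$, where $N_\epsilon$ depends only on $\epsilon$ and $\alpha_0$.

Fix $\epsilon\le1/(4N_1)$ and start with $q_1=\mathbf 1/\sqrt n$. While some $t\in T_n$ is farther than $\epsilon$ from the span of the chosen vectors, append its normalized residual. The selected points are $\epsilon$-separated, so there are at most $N_\epsilon$ steps. Let $Q=Q_n$ have these columns, and pass to a subsequence on which their number $m$ is constant. Since

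$$\|q_{j+1}\|_\infty\le\epsilon^{-1}\Big(\max_{T_n}\|t\|_\infty+\sum_{i\le j}\|q_i\|_\infty\Big),$$

Assumption B shows that the entries of $Q$ tend to zero. With $\Pi=I-QQ^\top$, we have

$$\max_{T_n}|\Pi t|\le\epsilon,\qquad\delta_n:=\max_{T_n}\|\Pi t\|_\infty\to0.$$

Let $s_n$ be the sum of a maximal $1$-separated subset of $T_n$. The elements of $T_n$ are nonnegative unit vectors, so $\langle t,s_n\rangle\ge1/2$ on $T_n$, and $|s_n|\le N_1$. Hence $\nu_n=4Q^\top s_n$ satisfies

$$|\nu_n|\le C_0:=4N_1,\qquad\langle t,Q\nu_n\rangle\ge1\quad\text{for all }t\in T_n. \tag{15}$$

### B.2 Averaging out the remaining directions

**Lemma 9.** *Let $Y$ take finitely many values, and put $\bar H_n(y)=\mathbb Eh_n(Qy+\Pi\mathbf Y)$. For every $\mu\in\mathbb R$,*

$$\limsup_n\mathbb E\big|h_n(\mathbf Y+\mu\mathbf 1/\sqrt n)-\bar H_n(Q^\top\mathbf Y+\mu\mathbf e)\big|\le\epsilon\sigma.$$

*Proof.* Fix $y\in\mathbb R^m$ and consider the convex function $H(x)=h_n(Qy+\Pi x)$ on $\mathbb R^n$. Choose a measurable maximizer $t(x)\in T_n$. Then $\tau(x)=\Pi t(x)$ is a subgradient of $H$ with

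$$|\tau|\le\epsilon,\qquad\|\tau\|_\infty\le\delta_n,\qquad Q^\top\tau=0.$$

Let $I=[y_-,y_+]$ be the convex hull of the support of $Y$, and let $\mathbf Y^{j\to s}$ denote $\mathbf Y$ with its $j$th entry replaced by $s$. By convexity, $s\mapsto\tau_j(\mathbf Y^{j\to s})$ is nondecreasing. Let $\omega_j$ be its increase over $I$.

*Total oscillation.* With $Y_j'$ an independent copy of $Y_j$,

$$\mathbb E[Y_j\tau_j(\mathbf Y)]=\tfrac12\mathbb E\big[(Y_j-Y_j')\big(\tau_j(\mathbf Y)-\tau_j(\mathbf Y^{j\to Y_j'})\big)\big]\ge c\,\mathbb E\omega_j,$$

where $c=(y_+-y_-)\mathbb P(Y=y_+)\mathbb P(Y=y_-)$. Summing over $j$ gives

$$c\sum_j\mathbb E\omega_j\le\mathbb E\langle\Pi t(\mathbf Y),\mathbf Y\rangle\le\mathbb Eh_n(\mathbf Y)+\mathbb E|Q^\top\mathbf Y|=O(1). \tag{16}$$

*Variance.* Along coordinate $j$, the function $H$ is $(|\tau_j(\mathbf Y)|+\omega_j)$-Lipschitz on $I$. The Efron–Stein inequality and (16) give

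$$\operatorname{Var}H(\mathbf Y)\le\sigma^2\sum_j\mathbb E(|\tau_j|+\omega_j)^2\le\sigma^2\Big(\epsilon^2+4\delta_n\sum_j\mathbb E\omega_j\Big)=\sigma^2\epsilon^2+o(1). \tag{17}$$

*Independence.* We show, by the characteristic function form of Stein's method, that $W=Q^\top\mathbf Y$ and $\Delta_n(y)=H(\mathbf Y)-\bar H_n(y)$ are asymptotically independent. Fix $\theta\in\mathbb R^m$ and $u\in\mathbb R$, and let $q=Q\theta$. For $s\in[0,1]$, put

$$U=\exp\big(is\langle q,\mathbf Y\rangle+iu\Delta_n(y)\big),\qquad\psi(s)=\mathbb EU.$$

Along coordinate $j$, the function $U$ is Lipschitz with derivative $D_j=i(sq_j+u\tau_j)U$ almost everywhere. The oscillation of $D_j$ over $I$ is $O(\omega_j+q_j^2+\tau_j(\mathbf Y)^2)$. Since $\mathbf Y^{j\to0}$ is independent of $Y_j$,

$$\mathbb E[Y_jU]=\mathbb E\Big[Y_j\int_0^{Y_j}D_j(\mathbf Y^{j\to x})\,dx\Big]=\sigma^2\mathbb ED_j(\mathbf Y)+O\big(\mathbb E[\omega_j+q_j^2+\tau_j^2]\big).$$

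Multiply by $iq_j$ and sum over $j$. Using $\langle q,\tau\rangle=0$ and (16), we find

$$\psi'(s)=-s\sigma^2|\theta|^2\psi(s)+O(\|q\|_\infty).$$

Thus $\psi(1)=e^{-\sigma^2|\theta|^2/2}\psi(0)+o(1)$. Every subsequential limit of $(W,\Delta_n(y))$ therefore has independent components, the first being $N(0,\sigma^2I_m)$.

*Conclusion.* The quantity in the lemma is $\mathbb E|\Delta_n(W+\mu\mathbf e)|$, and $\Delta_n$ is $2$-Lipschitz in $y$. Partition $\mathbb R^m$ into cubes of diameter $\delta$. For a cube $C$ with center $y_C$, independence and (17) give

$$\limsup_n\mathbb E\big[|\Delta_n(y_C)|\,\mathbf 1\{W+\mu\mathbf e\in C\}\big]\le\epsilon\sigma\,\mathbb P(\sigma g+\mu\mathbf e\in C).$$

Cubes far from the origin contribute uniformly little, because $|\Delta_n(y)|\le|\Delta_n(0)|+2|y|$ and both $\Delta_n(0)$ and $W$ are bounded in $L^2$. Summing gives the bound $\epsilon\sigma+2\delta$, and we let $\delta\to0$. ∎

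### B.3 Proof of Theorem 6

Approximate each $Y^j$ in $L^2$, to within $\sigma_0$, by a centered finitely valued function $\tilde Y^j$ of it. Replacing $\mathbf Y$ by $\tilde{\mathbf Y}$ changes the first term in (8) by at most

$$\max_{j,\pm}h_n\big(\pm(\mathbf Y^j-\tilde{\mathbf Y}^j)\big).$$

By (14), this exceeds $\eta/3$ with limiting probability at most $\eta/3$ when $\sigma_0$ is small.

Define the sublinear function $F_n(\lambda,y)=\mathbb Eh_n(Qy+\Pi\tilde{\mathbf Y}\lambda)$. Consider the two random sublinear functions

$$(\lambda,\mu)\mapsto h_n(\tilde{\mathbf Y}\lambda+\mu\mathbf 1/\sqrt n),\qquad(\lambda,\mu)\mapsto F_n(\lambda,Q^\top\tilde{\mathbf Y}\lambda+\mu\mathbf e).$$

The $\ell_1$-Lipschitz constant of a sublinear function is at most the sum of its absolute values at the signed coordinate vectors. By the moment bound and Lemma 9, both Lipschitz constants have expectations asymptotically bounded by some $C$ independent of $\epsilon$.

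Take a $\delta$-net of $N$ points in the index set of (8). By Lemma 9, the expected uniform distance between the two functions has limit superior at most $2C\delta+N\epsilon\max_j\mathrm{sd}(\tilde Y^j)$. Choosing $\delta$ and then $\epsilon$ makes this less than $\eta^2/10$.

The functions $F_n$ are uniformly Lipschitz and vanish at the origin. Along a subsequence, $F_n\to F$ locally uniformly and $\nu_n\to\nu$. The limit is sublinear and $1$-Lipschitz in $y$, and (15) gives (9). Since $Q^\top\tilde{\mathbf Y}$ is tight, we may replace $F_n$ by $F$. By Markov's inequality, the resulting uniform error exceeds $\eta/3$ with limiting probability at most $\eta/3$.

It remains to restore $\mathbf Y$ inside $F$. By sublinearity, this costs at most

$$\max_{j,\pm}F\big(0,\pm Q^\top(\mathbf Y^j-\tilde{\mathbf Y}^j)\big).$$

Each term converges in law to $s_jF(0,g)$ with $s_j\le\sigma_0$. Jensen's inequality gives

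$$\mathbb EF(0,g)_+\le\limsup_n\mathbb Eh_n(g)_+\le1+\sqrt{2/\alpha_0}.$$

This bound does not depend on $m$. Hence, if $\sigma_0$ was chosen small enough, the last error also exceeds $\eta/3$ with limiting probability at most $\eta/3$. This proves (8). ∎

### B.4 Proof of Theorem 7

Pass to a subsequence attaining the limit superior, and apply Theorem 6 with small $\eta$ and $\bar\mu=\max_j\mu_j$. Write $F_j$ for $F(\lambda,\cdot)$ with $\lambda$ the $j$th coordinate vector. The hypothesis on $\mathbf Y^j$, (8) and the portmanteau theorem give $\gamma\{F_j\le\eta\}\ge\Phi(-z_j)-\eta$.

Let $A_j=\{y:F_j(y+\mu_j\mathbf e)<-2\eta\}$. By (9), this set contains $\{F_j\le\eta\}-\mu_j\mathbf e-4\eta\nu$. So (3) gives

$$\Phi^{-1}(\gamma(A_j))\ge\Phi^{-1}(\Phi(-z_j)-\eta)-\mu_j-4C_0\eta. \tag{18}$$

If a vector $p$ as in the theorem exists, then $h_n(\mathbf Y\lambda+(\mu^\top\lambda)\mathbf 1/\sqrt n)\ge0$ for every $\lambda\in\Delta_r$. By (8), the limit superior in the theorem is at most $\eta$ plus the probability of the closed event

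$$F\Big(\lambda,\sum_j\lambda_j(X_j+\mu_j\mathbf e)\Big)\ge-\eta\quad\text{for all }\lambda\in\Delta_r.$$

For $a_j\in A_j$, joint convexity gives $F(\lambda,\sum_j\lambda_j(a_j+\mu_j\mathbf e))<-2\eta$. On the event above, the Lipschitz property then forces $|\sum_j\lambda_j(a_j-X_j)|>\eta$. The origin is thus at positive distance from the convex hull of $\bigcup_j(A_j-X_j)$, which is the event in (7). Apply Theorem 5 with (18) and let $\eta\to0$. ∎

## C Proofs for Stochastic Optimization

### C.1 Proof of Theorem 1

Write $Y_x=\ell(x;\xi)-\mathbb E\ell(x;\xi)$ and $b_*=\min_Sb$. Directional differentiability of the minimum [24] gives $\sqrt n(v_n-v)\to b_*$.

If $v_n\le u_n(\mathcal U_n)$, the minimax theorem provides one $p\in\mathcal U_n$ with

$$\sum_ip_i\ell(x;\xi_i)+b(x)/\sqrt n\ge v_n\quad\text{for all }x\in\mathcal X.$$

For $\delta>0$ and large $n$, it follows that $p^\top\mathbf Y_x+(b(x)-b_*+\delta)/\sqrt n\ge0$ on $S$. Apply Theorem 7 to the variables $Y_{x_j}/\sigma(x_j)$ for finitely many $x_j\in S$, with $z_j=z$. Let $\delta\to0$, and let the $x_j$ increase to a dense subset of $S$. Since $G$ is continuous and symmetric, this gives the inequality.

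For the ball, the uniform expansion of [8, Section 2.2] states that under Assumption C the robust objective equals the sample mean plus $z/\sqrt n$ times the sample standard deviation, up to an error $o_P(n^{-1/2})$ uniform in $x$. The functional central limit theorem and the delta method [24] then give

$$\sqrt n(u_n-v)\Rightarrow\min_S\{G+z\sigma+b\}.$$

It remains to check that this limit has no atoms. The loss is convex and its mean is constant on the convex set $S$, so $x\mapsto Y_x\in L^2$ is affine on $S$. We can therefore write $G(x)=\langle g,a(x)\rangle$ with $a:S\to\mathbb R^{d+1}$ affine and $|a|=\sigma$. The compact convex set $a(S)$ omits the origin, so there is a vector $w$ with

$$\langle w,a(x)\rangle>0\quad\text{for all }x\in S. \tag{19}$$

The minimum is strictly increasing as $g$ moves in direction $w$, so it has no atoms. ∎

### C.2 Proof of Theorem 2

We use the following form of [9, Theorems 1 and 2]. Let $\mathcal S_\theta(A)=\mathbb P(X\in A,X'\in A)$, where $X,X'$ are standard Gaussian vectors with correlation $\cos\theta\ge0.6$. Let $\gamma(A)=\alpha$, and let $H$ be the half-space of measure $\alpha$ whose inward normal points toward the centroid of $A$. Put $\varepsilon=|\int_Hy\,d\gamma|^2-|\int_Ay\,d\gamma|^2\ge0$. Then, in every dimension,

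$$\mathcal S_\theta(H)-\mathcal S_\theta(A)\ge c_\alpha\,\varepsilon\,|\log\varepsilon|^{-1}\sqrt{1-\cos\theta}. \tag{20}$$

Moreover, $|\int_Hy\,d\gamma|-|\int_Ay\,d\gamma|=\int_{A\triangle H}\operatorname{dist}(y,\partial H)\,d\gamma$. So $\varepsilon\to0$ implies $\gamma(A\triangle H)\to0$, uniformly in the dimension.

**Localizing the equality.** Assume $\operatorname{Var}Y=1$. Put $Y_s=Y\cos s+Y'\sin s$ and

$$D_n=\{s\in[0,\pi/2]:R_n(\mathbf Y_s)<0\}.$$

By sublinearity, $D_n$ is an interval. Coverage is the event $D_n=\varnothing$.

Let $\kappa=e^{-z^2/2}/(2\pi)$. In polar coordinates, the probability that $g_1\cos s+g_2\sin s>z$ for some $s$ in an arc of length $\theta\le\pi/2$ is $\alpha+\kappa\theta$. Theorem 1, applied to the assets $Y_\theta$ and $Y'$, therefore gives

$$\liminf_n\mathbb P(D_n\text{ meets }[\theta,\pi/2])\ge\alpha+\kappa(\pi/2-\theta).$$

Since $D_n$ is an interval,

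$$\mathbb P(D_n\ne\varnothing)=\mathbb P(D_n\text{ meets }[0,\theta])+\mathbb P(D_n\text{ meets }[\theta,\pi/2])-\mathbb P(\theta\in D_n).$$

By hypothesis the left side tends to $\alpha+\kappa\pi/2$, and the last term tends to $\alpha$. Hence $\limsup_n\mathbb P(D_n\text{ meets }[0,\theta])\le\alpha+\kappa\theta$. Inclusion–exclusion gives

$$\liminf_n\mathbb P(0\in D_n,\ \theta\in D_n)\ge\alpha-\kappa\theta. \tag{21}$$

**Identifying a half-space.** Fix $\mu\in\mathbb R$. We claim that

$$\mathbb P\big(\{\sqrt nR_n(\mathbf Y)<-\mu\}\triangle\{\sqrt n\bar Y+z<-\mu\}\big)\to0. \tag{22}$$

Take a subsequence attaining the limit superior in (22). Apply Theorem 6 to $(Y_0,Y_\theta)$ with $\eta=\theta^3$ and $\bar\mu=|\mu|$. Let $A=\{F_1<0\}$ and $A'=\{F_2<0\}$.

By (3) and (9), every translate of $\{|F_j|\le\eta\}$ has Gaussian measure $O(\eta)$. So, up to limiting probability $O(\theta^3)$, the event $\{\sqrt nR_n(\mathbf Y)<-\mu\}$ coincides with $\{Q_n^\top\mathbf Y+\mu\mathbf e\in A\}$. The same holds with $\mu$ replaced by $0$, and for $Y_\theta$ and $A'$.

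By calibration, $A$ and $A'$ have measure $\alpha+O(\theta^3)$. Modify them on sets of measure $O(\theta^3)$ so that both have measure exactly $\alpha$. The Ornstein–Uhlenbeck operator is positive semidefinite, so (21) gives

$$\alpha-\kappa\theta-O(\theta^3)\le\mathbb P(X\in A,X'\in A')\le\tfrac12\big(\mathcal S_\theta(A)+\mathcal S_\theta(A')\big).$$

For a half-space of measure $\alpha$,

$$\mathcal S_\theta(H)=\alpha-\frac1{2\pi}\int_0^\theta e^{-z^2/(1+\cos s)}\,ds=\alpha-\kappa\theta+O(\theta^3).$$

As $\mathcal S_\theta(A')\le\mathcal S_\theta(H)$, the deficit of $A$ in (20) is $O(\theta^3)$. Thus $\varepsilon/|\log\varepsilon|=O(\theta^2)$, and $\gamma(A\triangle H)\to0$ as $\theta\to0$.

The uniform weights lie in $\mathcal U_n$, so $R_n(\mathbf Y)<0$ implies $\bar Y<0$. Hence $\gamma(A\cap\{y_1>0\})=O(\theta^3)$, and so $\gamma(H\cap\{y_1>0\})\to0$. The latter measure is a continuous function of the angle between $-\mathbf e$ and the inward normal of $H$, and it vanishes only at angle zero. It follows that $\gamma(A\triangle\{y_1<-z\})\to0$. By (3), the same holds after translating by $-\mu\mathbf e$. Letting $\theta\to0$ proves (22).

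Finally, $\sqrt n\bar Y$ is tight, so applying (22) on a fine finite grid of values of $\mu$ yields (4).

**The converse.** The function $x\mapsto\sqrt nR_n((1-x)\mathbf Y+x\mathbf Y')$ has Lipschitz constant at most $\max_\pm\sqrt nR_n(\pm(\mathbf Y-\mathbf Y'))$, which is $O_P(1)$ by (4). The expansion therefore holds uniformly in $x$, and the limiting coverage is that of the ball. ∎

### C.3 Proof of Proposition 3

We may assume $\epsilon$ is small. On the subspace $\{y\in\mathbb R^n:\bar y=0\}$, use the norm $\|y\|_n=|y|/\sqrt n$. Define $\psi(y)$ by

$$\frac1n\sum_i\Phi(\psi(y)+y_i)=1-\alpha.$$

For $\|y\|_n\le\epsilon$ and a direction $u$ in the subspace with $\|u\|_n=1$, implicit differentiation gives, uniformly in $n$,

$$\psi=z+O(\epsilon^2),\quad\partial_i\psi=O(1/n),\quad D\psi[u]=O(\epsilon),\quad D^2\psi[u,u]=O(1).$$

Let $\phi(y)=\|y\|_n\,\psi(\epsilon y/\|y\|_n)$. At a unit $y$, its second derivative in a unit direction $u\perp y$ is

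$$\psi-\epsilon D\psi[y]+\epsilon^2D^2\psi[u,u]=z+O(\epsilon^2)>0.$$

So $\phi$ is nonnegative and sublinear. Hence

$$\tilde R_n(y)=\bar y+n^{-1/2}\{\epsilon(y_1-\bar y)+\phi(y-\bar y\mathbf 1)\}$$

is the support function of a convex set of vectors summing to one. Let $\mathcal U_n$ consist of its elements with $0\le p_i-\epsilon n^{-1/2}\mathbf 1\{i=1\}\le2/n$ for all $i$. This set is nonempty because $\phi\ge0$. On it, $\|p\|_\infty/|p|\le\epsilon+2/\sqrt n$.

Let $Y$ be a noise variable with variance $\sigma^2$. Since $\max_i|Y_i|=o_P(\sqrt n)$, the gradient of $\tilde R_n$ at $\mathbf Y$ has entries $\epsilon n^{-1/2}\mathbf 1\{i=1\}+(1+o_P(1))/n$, uniformly in $i$. It therefore lies in $\mathcal U_n$ with probability tending to one, in which case $R_n(\mathbf Y)=\tilde R_n(\mathbf Y)$. Consequently

$$\sqrt nR_n(\mathbf Y)\Rightarrow\sigma g_1+\epsilon Y+\sigma\psi_Y,\qquad\text{where }\ \mathbb E\Phi(\psi_Y+\epsilon Y/\sigma)=1-\alpha$$

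and $g_1$ is independent of $Y$. This is Assumption A.

Now take the flat problem in which $\xi$ is $0$ or $N(0,2I_{d+1})$ with equal probability. All standardized projections of $\xi$ have the same law, and thus a common value $\psi_Y=z'$. We have $z'>z$, because

$$\tfrac12\Phi(z)+\tfrac12\Phi\big(z/\sqrt{1+2\epsilon^2}\big)<\Phi(z).$$

The sublinear functions $u\mapsto\sqrt nR_n(\langle u,\xi_1\rangle,\dots,\langle u,\xi_n\rangle)$ converge in law, locally uniformly, to $\langle g+\epsilon\xi,u\rangle+z'|u|$. Restricting to $\xi=0$, the limiting coverage is at least $\frac12\mathbb P(\chi^2_{d+1}<z'^2)$ for every $L$.

The limiting coverage of the ball tends to $\pi_d(z^2)\le\mathbb P(\chi^2_d\le z^2)$ as $L\to\infty$. The ratio of the two bounds is of order $(z'/z)^d/\sqrt d$, which exceeds one for large $d$. ∎

### C.4 Proof of Theorem 4

The supremum of $\langle g,u\rangle$ over the unit vectors of an open half-space of $\mathbb R^{d+1}$ has the law of $\big((g_0)_+^2+g_1^2+\dots+g_d^2\big)^{1/2}$. Its square has distribution function $\pi_d$. By (19), the vectors $a(x)$ lie in such a half-space. The formula for the ball in Theorem 1, with $z=\sqrt\rho$, then gives (a).

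For (b), let $\Gamma$ be the $n\times(d+1)$ data matrix, and let $K_L$ be the set of normalized vectors $(1,x)$ with $|x|\le L$. If the bound covers, the minimax theorem gives $p\in\mathcal U_n$ with $p^\top\Gamma u\ge0$ for all $u\in K_L$. This $p$ strictly separates every $\Gamma u$ from $A=\{R_n<-\eta\}$.

Apply Theorem 5 to finitely many $u\in K_L$, with all sets equal to $A$. Let $\eta\to0$, and let the points become dense. The coverage is then at most

$$\mathbb P\Big(\max_{u\in K_L}\langle g,u\rangle\le\zeta_n\Big), \tag{23}$$

which decreases to $\pi_d(\zeta_n^2)$ as $L\to\infty$.

For (c), apply (23) for each fixed $L$ and then let $L\to\infty$. This gives $\liminf_n\zeta_n\ge\sqrt{\rho_d}$. The set $\{\sqrt nR_n\le c\}$ is the translate of $\{R_n\le0\}$ by $c\mathbf 1/\sqrt n$, and $\gamma\{R_n\le0\}=\Phi(-\zeta_n)$. By (3), its measure is at most $\Phi(c-\zeta_n)$. The ball $\mathcal B_n(\rho_d)$ is valid by (a), and it attains equality by the variance expansion. ∎
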